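# Appearance and Disappearance of Robust False Memories in Sparsely Encoded Associative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—*A network that stores sparse patterns by the plain Hebb rule and recalls them under activity control may have attractors that were never stored. We determine when it does, for $n$ neurons and patterns with independent components of activity $a\sim cn^{-e}$, $0<e<1/3$. An attractor is required to withstand, at every step, the replacement of a specified vanishing fraction of the active neurons, and is identified up to a vanishing fraction of errors. There are no false memories until the number of patterns reaches $\sqrt{2/a}$. Superpolynomially many then appear, and they disappear again at $2/(a^2\log(1/a))$ patterns. From there up to the memory capacity, which is larger by the factor $1/(4a)$, every attractor lies at a stored pattern or at one default state, formed by the most frequently used neurons. Both thresholds are sharp.*

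**Keywords**—Associative memory, Sparse encoding, Activity control, Spurious attractor, Mixture state.

## 1. INTRODUCTION

Hebbian associative memories have stable states other than the stored patterns. Hopfield, Feinstein, and Palmer (1983) proposed an unlearning procedure to remove them, and Amit, Gutfreund, and Sompolinsky (1985) identified mixtures of several patterns among them. Gayrard (2025) rigorously constructed a large family of stable mixtures of a fixed number of unbiased patterns, and conjectured that the family is complete.

Sparse encoding seems to offer a cure. Amit, Gutfreund, and Sompolinsky (1987) found that a constraint on the activity suppresses mixtures. Kimoto and Okada (2001) studied, by statistical mechanical methods, the states in which a neuron fires if it belongs to at least $\ell$ of $j$ given patterns. For fixed $j$, only the union ($\ell=1$) keeps a large capacity in the sparse limit, and the union has too many active neurons to pass an activity control. Rigorous studies of sparse networks have mainly concerned the stability and recall of the stored patterns (Gripon, Heusel, Löwe, & Vermet, 2016; Löwe & Vermet, 2026).

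Amari (1989) analyzed the network with signal values 0 and 1, the plain Hebb rule, and activity held at $a\sim cn^{-e}$. For $e<1/3$ he found a capacity of order only $n^{3e}/\log n$, which is less than that of a non-sparse network. We ask what else this network remembers, and whether it gains anything in return for its small capacity.

We count the attractors that withstand a small perturbation at every step, and we neglect errors in a vanishing fraction of the active neurons. For $0<e<1/3$, independent pattern components, and the perturbation size (5.1), the answer depends on the number $m$ of patterns as follows. Here $L=\log(1/a)$, and each inequality must hold with a fixed factor $1+\varepsilon$ to spare.

| Number of patterns | Attractors |
|---|---|
| $m<\sqrt{2/a}$ | the stored patterns only |
| $\sqrt{2/a}<m<2/(a^2L)$ | the stored patterns and at least $\exp(\mathrm{const}/\sqrt a)$ false memories |
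| $2/(a^2L)<m<1/(2a^3L)$ | the stored patterns and one default state only |
| $1/(2a^3L)<m=o(a^{-3})$ | the default state only |

Thus activity control alone does not prevent false memories, but storing more patterns removes them.

The reason is as follows. The neurons that belong to at least two of about $\sqrt{2/a}$ given patterns form a state with the prescribed activity, so that the control cannot reject it. Meanwhile the plain Hebb rule gives each neuron a bias proportional to the number of patterns that use it. This bias is a known source of recall errors (see, e.g., Graham & Willshaw, 1995). As it grows, it destroys the weakly bound mixtures long before it destroys the stored patterns. The main work is to prove that nothing else survives.

We also show that Amari's exponent $3e$ is the first member of a sequence. For each $\ell\ge2$ there are $\ell$-out-of-$j$ mixtures, with $j$ growing as a power of $n$, whose capacity has order $n^{(1+2/\ell)e}/\log n$. They obey the square-root law that he found for the one-step recall radius of true memories.

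## 2. THE NETWORK AND ITS ATTRACTORS

There are $n$ neurons and $m$ patterns $\mathbf s^\mu\in\{0,1\}^n$. We identify $\mathbf s^\mu$ with its set $S^\mu$ of active neurons. The weights are

$$w_{ii'}=\sum_{\mu=1}^m s_i^\mu s_{i'}^\mu\quad(i\ne i'),\qquad w_{ii}=0.\tag{2.1}$$

A *state* is a set $X$ of exactly $k$ neurons. Neuron $i$ receives the input $h_i(X)=\sum_{i'\in X}w_{ii'}$. The next state $TX$ consists of the $k$ neurons with the largest inputs, ties being broken by any fixed rule. The distance between states $X$ and $Y$ is $|X\setminus Y|$.

Let $R$ be a positive integer. A nonempty set $\mathcal A$ of states is an *$R$-trap* if $TY\in\mathcal A$ for every state $Y$ within distance $R$ of some member of $\mathcal A$. An *$R$-attractor* is a minimal $R$-trap. This is a finite version of the definition by small perturbations in Ruelle (1981). If the state is replaced before each step by a uniformly chosen state within distance $R$, the $R$-attractors are exactly the recurrent classes of the resulting Markov chain.

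Three facts follow at once from the definition.

- Every trap contains an attractor.
- An attractor that meets a trap is contained in it.
- Every state of an attractor is the image under $T$ of a state within distance $R$ of that attractor.

We say that an attractor is *located at* a set $M$ of neurons if all its states satisfy $|X\triangle M|=o(k)$.

## 3. SPARSE PATTERNS AND THEIR MIXTURES

Throughout the paper,

$$a=k/n\sim cn^{-e},\qquad 0<e<1/3,\qquad 1\le m\le n,\qquad L=\log(1/a).\tag{3.1}$$

In particular, $ka^2$ grows as a power of $n$. The $s_i^\mu$ are independent and equal 1 with probability $a$. Amari fixes the number of active components, and notes that they may be treated as independent to a first approximation. We take the independent model as the definition.

An event holds *with high probability* (whp) if its probability tends to 1 as $n\to\infty$. Error terms are uniform over the states and patterns concerned.

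The *usage* of neuron $i$ is $D_i=\sum_\mu s_i^\mu$. The *default state* $H$ consists of $k$ neurons of largest usage. Two scales will occur:

$$\sigma=k\sqrt{ma^3},\qquad \omega=ka+\sqrt{kam}.\tag{3.2}$$

The first is asymptotically the standard deviation of the bias $kaD_i$. The second is the resolution of our estimates.

Fix $\ell\ge2$. Let $j_\ell$ be an integer $j$ for which $\Pr\{\mathrm{Bin}(j,a)\ge\ell\}$ is closest to $a$. Then

$$j_\ell\sim(\ell!)^{1/\ell}a^{-1+1/\ell},\qquad\text{and we put}\quad q_\ell=\ell k/j_\ell.\tag{3.3}$$

For a set $J$ of $j_\ell$ patterns, the *mixture of order $\ell$* is

$$M_J=\Big\{i:\sum_{\mu\in J}s_i^\mu\ge\ell\Big\}.$$

It has about $k$ neurons, and about $q_\ell=o(k)$ of them lie in each pattern of $J$. For $0<p<1$, a *$p$-noisy version* of $M_J$ is a state chosen uniformly among those with exactly $\lfloor(1-p)k\rfloor$ neurons in $M_J$.

Finally, for $\ell\ge1$ put

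$$m_\ell=\frac{\ell^3}{2(\ell!)^{2/\ell}}\,\frac{a^{-1-2/\ell}}{L},\qquad\text{so that}\quad m_1=\frac1{2a^3L},\quad m_2=\frac2{a^2L}.\tag{3.4}$$

## 4. CLASSIFICATION OF ATTRACTORS

Let $\varepsilon>0$ be fixed. We begin with few patterns.

**Theorem 1.** *Let $m\le(1-\varepsilon)\sqrt{2/a}$ and $\sqrt k\ll R\ll k$. Whp every $R$-attractor is located at a stored pattern, and one is located at each stored pattern.*

The next theorem is our main result.

**Theorem 2.** *Let $(1+\varepsilon)m_2\le m=o(a^{-3})$. Suppose that, for some fixed $\kappa>0$,*

$$n^{\kappa}\omega\le R\le n^{-\kappa}\sigma.\tag{4.1}$$

*Then the following hold whp.*

*(i) If $m\le(1-\varepsilon)m_1$, every $R$-attractor is located at one of $S^1,\dots,S^m,H$, and one is located at each of these sets.*

*(ii) If $m\ge(1+\varepsilon)m_1$, every $R$-attractor is located at $H$.*

The range (4.1) is nonempty for small $\kappa$, because $\omega/\sigma=(ma)^{-1/2}+(ka^2)^{-1/2}$. For $e<1/5$ we have $\omega\sim ka$, so that $R$ need only slightly exceed the chance overlap of two unrelated states. The theorems make no claim about equilibria that a perturbation of size $R$ can dislodge.

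The value $m_1$ is the one given by the usual signal-to-noise calculation. Its constant differs from Amari's because he requires recall without any error.

## 5. CAPACITY AND RECALL REGION OF MIXTURES

We now treat the loads that lie between those of Theorems 1 and 2.

**Theorem 3.** *Fix $\ell\ge2$ and $0<p<1$. Let $m\ge j_\ell$, $m/m_\ell\to\gamma\in[0,\infty)$ and $R=o(q_\ell)$. Whp the following hold for all but a vanishing fraction of the sets $J$ of size $j_\ell$.*

*(i) If $p<1-\sqrt\gamma$, there is an $R$-trap $\mathcal A_J$ whose states satisfy $|X\triangle M_J|=o(k)$ and meet every stored pattern in $o(k)$ neurons. These traps are pairwise disjoint. A $p$-noisy version of $M_J$ enters $\mathcal A_J$ in one step with probability tending to 1.*

*(ii) If $p>1-\sqrt\gamma$, a $p$-noisy version $X$ of $M_J$ satisfies $|TX\cap M_J|=o(k)$ with probability tending to 1.*

Thus $m_\ell$ is the capacity for one-step recall of these mixtures, and the recall radius is $1-\sqrt{m/m_\ell}$.

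To obtain the table in Section 1, take $\kappa>0$ small, depending on $e$, and put

$$R=\big\lceil n^{-\kappa}\max(k\sqrt a,\sigma)\big\rceil.\tag{5.1}$$

Theorems 1 and 2 give the first, third and fourth rows. For the second row, apply Theorem 3 with $\ell=2$ along subsequences on which $m/m_2$ converges. This gives $(1-o(1))\binom m{j_2}$ false attractors, and Lemma 4 below gives the true ones.

The value (5.1) does not depend on $m$ for $m\le a^{-2}$. Hence the false memories appear and disappear at one fixed noise level. For $e<1/4$ the same level can be kept throughout the table.

Their disappearance depends on the use of the plain Hebb rule.

**Theorem 4.** *Replace the off-diagonal weights by the covariance rule $w_{ii'}=\sum_\mu(s_i^\mu-a)(s_{i'}^\mu-a)$. Let $j_2\le m\le kn^{-\kappa}$ for some fixed $\kappa>0$, and let $R=o(q_2)$. Then the conclusion of Theorem 3(i) holds for $\ell=2$ and every fixed $0<p<1$.*

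For $e<1/4$ and small $\kappa$, this range contains all the loads of Theorem 2.

## 6. PROOFS

### 6.1. Uniform estimates

For any set $X$ of neurons put

$$r_\mu(X)=|X\cap S^\mu|,\qquad f_i(X)=\sum_\mu s_i^\mu r_\mu(X).$$

Then $h_i=f_i-D_i$ for $i\in X$, and $h_i=f_i$ otherwise. By Chernoff's bound, whp

$$|S^\mu|\sim k,\qquad|S^\mu\cap S^\nu|\sim ka\quad(\mu\ne\nu),\qquad D^*:=\max_iD_i=O(ma+\log n).\tag{6.1}$$

Hence $D^*=O(\omega)$ and $kD^*=O(\omega^2)$.

A superlevel set $A$ of $h(X)$ either contains $TX$ or is contained in it. Therefore, for every set $M$,

$$|TX\triangle M|\le2|A\triangle M|+\big||M|-k\big|.\tag{6.2}$$

For a set $I$ of patterns, define the bias due to the other patterns by

$$V_i^I=ka\sum_{\mu\notin I}(s_i^\mu-a),\qquad V_i=V_i^\emptyset.$$

For fixed $I$ it is independent of $(s_i^\mu)_{\mu\in I}$. Bernstein's inequality gives

$$\Pr\{\pm V_i^I\ge x\}\le\exp\{-x^2/(2\sigma^2+kax)\}\qquad(x>0).\tag{6.3}$$

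Suppose that $ma$ is at least a positive power of $n$ and that $|I|\le1/a$. Put $Z=V_i^I/\sigma$, and let $\bar\Phi$ be the standard normal tail. Then (Appendix C)

$$\Pr\{\pm Z\ge t\}\sim\bar\Phi(t)\qquad(|t|\le\tfrac12\log n).\tag{6.4}$$

Moreover, let $C$ be a constant, $t\ge-C$ and $ka/\sigma\ll\delta\ll1/\log n$. For every interval $\mathcal I\subset[t-\delta,t+\delta]$ of length $\delta/12$,

$$\Pr\{Z\ge t-\delta\}\le O(1/\delta)\Pr\{Z\in\mathcal I\}+n^{-2}.\tag{6.5}$$

In the next two lemmas $\kappa>0$ is fixed, and $u$ is a sequence with $n^\kappa\omega\le u\le k$. They are proved in Appendices A and B.

**Lemma 1.** *Put $B=\lceil8/\kappa\rceil$. Whp the following hold for every state $X$, where $K(X)=\{\mu:r_\mu(X)>u\}$.*

*(a) For each $v\ge u$, at most $Bk/v$ patterns have $r_\mu(X)\ge v$.*

*(b) There is a number $b=b(X)$ such that all but at most $u$ neurons are good, in the following sense. A good neuron $i$ lies in at most $B$ patterns of $K(X)$, and for every $I\subset K(X)$ both $h_i(X)$ and $f_i(X)$ equal*

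$$b+V_i^I+\sum_{\mu\in K(X)}r_\mu(X)s_i^\mu+O(u\log n).\tag{6.6}$$

**Lemma 2.** *Let $\mathcal F$ be a nonrandom family of subsets of $\{0,1\}^m$ with $\log|\mathcal F|=O((k/u)\log n)$. Whp, simultaneously for all $F\in\mathcal F$, the number of neurons with $(s_i^\mu)_\mu\in F$ is $(1+o(1))n\Pr(F)+o(u)$.*

Every event counted below is specified by a bounded number of sets of $O(k/u)$ patterns, integer weights at most $k$ on these patterns, and a bounded number of thresholds for statistics that take $n^{O(1)}$ values. All these events form a family covered by Lemma 2. We may therefore pass between probabilities and counts even when the parameters depend on $X$. In each probability the parameters are held fixed.

### 6.2. Energy and true memories

The next proof uses the standard Lyapunov function of synchronous dynamics (Goles, Fogelman-Soulié, & Pellegrin, 1985).

**Lemma 3.** *Every $R$-trap contains a state $X$ such that, for all sets $P\subset X^c$ and $Q\subset X$ of size $R$,*

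$$2\sum_{i\in P}f_i(X)-2\sum_{i\in Q}f_i(X)+\sum_\mu\big(r_\mu(P)-r_\mu(Q)\big)^2\le kD^*.\tag{6.7}$$

*Proof.* Put $w(X,Y)=\sum_{i\in X,i'\in Y}w_{ii'}$ and $E(X)=\sum_\mu r_\mu(X)^2$. Let

$$G(X)=\max_Yw(X,Y)=w(X,TX),$$

the maximum being over states. By symmetry of the weights, $G(TX)\ge G(X)$.

Let $X_0$ maximize $G$ on the trap, and let $X$ be whichever of $X_0$ and $TX_0$ has the larger $E$. The Cauchy–Schwarz inequality gives $G(X_0)\le E(X)$. For $X'=(X\cup P)\setminus Q$, the state $TX'$ is in the trap. Hence

$$E(X')-kD^*\le w(X',X')\le G(X')\le G(TX')\le G(X_0)\le E(X).$$

The left side of (6.7) equals $E(X')-E(X)$. ∎

**Lemma 4.** *Let $m\le(1-\varepsilon)m_1$ and $R=o(k)$. There is a constant $\eta>0$ such that whp each set $\mathcal S^\mu=\{X:r_\mu(X)\ge(1-\eta)k\}$ is an $R$-trap, and every attractor in it is located at $S^\mu$.*

*Proof.* Use Lemmas 1 and 2 with $u=kn^{-\kappa}$, where $\kappa$ is small and depends only on $e$. Suppose that $r_\mu(X)\ge(1-2\eta)k$. By (6.1), all other overlaps are at most $3\eta k$.

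Let $A=\{i:h_i\ge b+(1-4\eta)k\}$. By (6.6), a good neuron of $S^\mu\setminus A$ has $V_i^{\{\mu\}}\le-\eta k$. A good neuron of $A\setminus S^\mu$ has $V_i^{\{\mu\}}\ge(1-(3B+5)\eta)k$.

We have $2\sigma^2\le(1-\varepsilon)k^2/L$. For small $\eta$, (6.3) therefore bounds the probabilities of these two inequalities by $o(1)$ and $o(a)$, respectively. Thus $|A\triangle S^\mu|=o(k)$, and (6.2) gives $|TX\triangle S^\mu|=o(k)$. ∎

### 6.3. Proof of Theorem 1

Here $ma=O(\sqrt a)$, so that $D^*=O(1)$ whp. By (6.1), the number of neurons lying in two or more patterns is at most $(1+o(1))\binom m2ka\le(1-\varepsilon)k$.

Take the state $X$ of Lemma 3 in a given attractor, and number the patterns so that $r_1$ is its largest overlap. By Lemma 4 it suffices to show that $X\in\mathcal S^1$. Suppose not.

Then $S^1\setminus X$ contains a set $P$ of $R$ neurons, all with $f_i\ge r_1$. It follows that fewer than $R$ neurons of $X\setminus S^1$ have $f_i\le r_1$. Otherwise they would supply a set $Q$ for which the left side of (6.7) is at least $R^2\gg kD^*$.

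At least $\varepsilon k$ neurons of $X$ lie in at most one pattern, and each of them has $f_i\le r_1$. Hence $r_1\ge\varepsilon k-R$, while $r_\nu\le R+O(mka)=o(k)$ for $\nu\ne1$. Every neuron outside $S^1$ then has $f_i=o(k)<r_1$. So $|X\setminus S^1|<R$, a contradiction. ∎

### 6.4. Proof of Theorem 2

Use Lemmas 1 and 2 with $u=Rn^{-\kappa/2}$, and with $\kappa/2$ in place of $\kappa$. Note that $\sigma=o(k)$ and that (6.4) and (6.5) apply. Define $t_0$ by $\bar\Phi(t_0)=a$, so that $t_0\sim\sqrt{2L}$.

**Step 1: the default trap.** Put $v=\sigma n^{-\kappa/2}$ and

$$\mathcal H=\{X:r_\mu(X)\le v\text{ for all }\mu\}.$$

Any fixed state belongs to $\mathcal H$ whp. Let $X$ be within distance $R$ of $\mathcal H$. Its good neurons have $h_i=b+V_i+O(v)$.

By (6.4), the set $A_0=\{i:V_i\ge\sigma t_0\}$ has $(1+o(1))k$ members, and it differs from $\{i:h_i\ge b+\sigma t_0\}$ in $o(k)$ neurons. One of $H$ and $A_0$ contains the other. Hence $|TX\triangle H|=o(k)$ by (6.2).

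Many more than $k$ neurons have $V_i\ge\sigma(t_0-1)$, so the good members of $TX$ have $V_i\ge\sigma(t_0-2)$. Counting these in $S^\mu$ gives

$$r_\mu(TX)\le ka^{1-o(1)}+O(u)\le v.$$

Thus $\mathcal H$ is a trap, and every attractor in it is located at $H$.

Now take the state $X$ of Lemma 3 in an arbitrary attractor, and let $r_1$ be its largest overlap. It remains to show that $X\in\mathcal S^1\cup\mathcal H$ in case (i), and that $X\in\mathcal H$ in case (ii). Write $K=K(X)$. We may assume that $1\in K$, since otherwise $X\in\mathcal H$. Put

$$U_i=\sum_{\mu\in K}r_\mu s_i^\mu,\qquad g_i=V_i^K+U_i.$$

Good neurons have $f_i=b+g_i+o(R)$, and only $o(R)$ neurons are not good.

**Step 2: the threshold.** Let $b+\theta$ be the $R$th smallest value of $f_i$ on $X$. Fewer than $R$ neurons of $X$ have $f_i<b+\theta$. By (6.7), with $Q$ the $R$ lowest neurons of $X$, fewer than $R$ neurons outside $X$ have $f_i\ge b+\theta+R/20$. Hence, apart from $O(R)$ neurons,

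$$\{i:g_i\ge\theta+R\}\subset X\subset\{i:g_i\ge\theta-R\}.\tag{6.8}$$

We have $U_i\ge0$ everywhere and $U_i\ge r_1$ on $S^1$. The first inclusion therefore gives

$$\theta\ge\sigma(t_0-2),\tag{6.9}$$

$$r_1\ge(1-o(1))\,k\Pr\{V_i^K\ge\theta+R-r_1\}-O(R).\tag{6.10}$$

In case (ii), $r_1\le k\le\sigma\sqrt{2L/(1+\varepsilon)}$, so that $(\theta-r_1)/\sigma\to\infty$. All but $O(|K|ka)=o(k)$ neurons of $S^1$ have $U_i=r_1$. The second inclusion in (6.8) then gives $r_1=o(k)$.

In both cases we may thus assume, for a constant $\eta>0$, that

$$r_1<(1-\eta)k,\tag{6.11}$$

and we must prove that $X\in\mathcal H$. By (6.4), (6.10) and (6.11),

$$\theta\ge r_1-O(\sigma).\tag{6.12}$$

**Step 3: a consequence of stability.** Given a constant $C$, call a neuron *weak* if $U_i\le\theta+C\sigma$. We show that there is at most one *exceptional* pattern $\mu_0\in K$, the other patterns of $K$ being *regular*, such that for every $C$

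$$X\cap S^\mu\text{ contains }O(\sigma)\text{ weak neurons if }\mu\text{ is regular},\tag{6.13}$$

$$X\setminus S^{\mu_0}\text{ contains }O(\sigma)\text{ weak neurons if }\mu_0\text{ exists}.\tag{6.14}$$

The implied constants depend on $C$.

Fix $\mu\in K$. There cannot be both $R$ neurons of $S^\mu\setminus X$ with $f_i\ge b+\theta-R/5$ and $R$ neurons of $X\setminus S^\mu$ with $f_i\le b+\theta+R/5$. If there were, the left side of (6.7) would be at least $R^2-4R^2/5\gg kD^*$. Together with the two counts preceding (6.8), this shows that one of the following holds:

- (α) at most $3R$ neurons of $S^\mu$ have $g_i\in[\theta-R/6,\theta-R/12]$;
- (β) at most $3R$ neurons outside $S^\mu$ have $g_i\in[\theta+R/12,\theta+R/6]$.

By Lemma 2, the corresponding expected number is $O(R)$. Condition on $(s_i^\nu)_{\nu\in K}$. For a weak neuron, apply (6.5) with $\delta=R/\sigma$ and $t=(\theta-U_i)/\sigma\ge-C$. The expected number of weak neurons with $g_i\ge\theta-R$ is then $O(\sigma)$, inside $S^\mu$ under (α) and outside $S^\mu$ under (β). Lemma 2 and (6.8) give the same bound for the weak neurons of $X$.

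If (β) holds for no pattern, then (6.13) holds for all of them. Otherwise choose one pattern satisfying (β) as $\mu_0$. Then (6.14) holds, and it implies (6.13) because $|S^\mu\cap S^{\mu_0}|=o(\sigma)$.

**Step 4: every regular pattern has overlap $O(\sigma)$.** The lower bound on $m$ is equivalent to

$$\sigma^2L\ge2(1+\varepsilon)k^2a.\tag{6.15}$$

Let $K_1=\{\mu:r_\mu\ge\sigma\}$, so that $|K_1|\le Bk/\sigma$. A good neuron lying in at most one pattern of $K_1$ has $U_i\le r_1+B\sigma$. By (6.12) it is weak for a suitable $C$. Thus (6.13) and (6.1) give, for regular $\mu\in K_1$,

$$r_\mu=O(\sigma+|K_1|ka)=O(\sigma+k^2a/\sigma)=O(\sigma L).\tag{6.16}$$

This settles the step if $\sigma\ge k\sqrt a$. Otherwise $\sigma/k=a^{1/2+o(1)}$, as we now assume.

We first show that $r_1\le\sigma L^2$. If not, pattern 1 is exceptional by (6.16), and the good neurons outside $S^1$ have $U_i=O(\sigma L)$. By (6.8) and (6.12), all but $O(R)$ neurons of $X\setminus S^1$ then have $V_i^K\ge\sigma L^2/2$. So $|X\setminus S^1|=O(R)$ by (6.3), contrary to (6.11).

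The probability in (6.10) is therefore at most $a^{1/2-o(1)}$, and (6.4) gives

$$\theta\ge r_1+(1-o(1))\sigma\sqrt L.\tag{6.17}$$

Choose $0<\zeta<1$ with $\zeta^2(1+\varepsilon)>1$, and let $K_2=\{\mu:r_\mu\ge\zeta\sigma\sqrt L\}$. Consider a good neuron lying in at most two patterns of $K_1$ and at most one of $K_2$. It has $U_i\le r_1+\zeta\sigma\sqrt L+B\sigma\le\theta$, so it is weak. Also, for $\mu\in K_1$, the number of neurons of $S^\mu$ lying in two further patterns of $K_1$ is

$$O\big(k(|K_1|a)^2+u\big)=O(kaL+u)=o(\sigma).$$

Let $\pi_\mu$ count the neurons of $X\cap S^\mu$ that lie in exactly two patterns of $K_1$, both belonging to $K_2$. We have shown that

$$r_\mu\le\pi_\mu+O(\sigma)\qquad(\mu\in K_1\text{ regular}).\tag{6.18}$$

Suppose that $K_2$ has $d\ge1$ regular members, and let $\pi$ be the least $\pi_\mu$ among them. Since $|K_2|-1\le d$, (6.1) gives $\pi\le(1+o(1))dka$. Since $\sum_\mu\pi_\mu\le2k$, we also have $\pi\le2k/d$. Multiplying these bounds,

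$$\pi^2\le(2+o(1))k^2a.$$

But (6.18) and (6.15) give

$$\pi^2\ge(\zeta^2-o(1))\sigma^2L\ge\big(2\zeta^2(1+\varepsilon)-o(1)\big)k^2a,$$

a contradiction. So no regular pattern is in $K_2$. Every regular pattern then has $\pi_\mu=0$, and (6.18) completes the step.

**Step 5: conclusion.** All overlaps, with at most one exception, are now $O(\sigma)$. Every good neuron therefore has $U_i\le r_1+O(\sigma)$, and by (6.12) it is weak for a larger constant $C$.

If an exceptional pattern existed, (6.14) would give $|X\setminus S^{\mu_0}|=O(\sigma)=o(k)$, contrary to (6.11). Hence all overlaps are $O(\sigma)$, and $U_i=O(\sigma)$ for good neurons.

By (6.8) and (6.9), all but $O(R)$ neurons of $X$ have $V_i^K\ge\sigma(t_0-O(1))$. Counting these in $S^\mu$, for $\mu\in K$, gives $r_\mu\le ka^{1-o(1)}+O(R)\le v$. Thus $X\in\mathcal H$. ∎

### 6.5. Proof of Theorems 3 and 4

Write $j=j_\ell$, $q=q_\ell$, $M=M_J$ and $t_i=\sum_{\mu\in J}s_i^\mu$. From (3.2)–(3.4),

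$$q\asymp ka^{1-1/\ell},\qquad\frac{2L\sigma^2}{\ell q^2}\to\gamma.\tag{6.19}$$

Since $\omega=ka+\sigma/\sqrt{ka^2}$, the ratio $\omega/q$ is at most a negative power of $n$. We may thus use Lemmas 1 and 2 with $u=qn^{-\kappa}$ and $\kappa$ small.

We have $k\Pr\{\mathrm{Bin}(j-1,a)\ge\ell-1\}\sim q$ and $ka=o(q)$. Lemma 2 gives, for all $J$ and $\mu$,

$$r_\mu(M)=q\,\mathbf 1_{\mu\in J}+o(q).\tag{6.20}$$

Changing $j$ by 1 changes the expectation of $|M|$ by $(1+o(1))q$. By the choice of $j$, that expectation is within $(\frac12+o(1))q$ of $k$. The variance of $|M|$ is $O(k)=o(q^2)$. By the inequalities of Chebyshev and Markov, whp all but a vanishing fraction of the sets $J$ satisfy

$$\big||M|-k\big|\le0.6q.\tag{6.21}$$

Fix such a $J$. By Hoeffding's inequality for sampling without replacement, a $p$-noisy version $X$ satisfies, with probability tending to 1,

$$r_\mu(X)=(1-p)q\,\mathbf 1_{\mu\in J}+o(q)\quad\text{for all }\mu.\tag{6.22}$$

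**Part (i) for $\gamma=0$.** By (6.3) and (6.19), whp $\max_i|V_i|=o(q)$. Put

$$\mathcal A_J=\{X:|X\triangle M|\le0.7q\},$$

which is nonempty by (6.21). Suppose that $|X\triangle M|\le0.8q$. Then $J\subset K(X)$.

By (6.1), the overlaps of any set $Y$ with $B$ distinct patterns sum to at most $|Y|+O(ka)$. Apply this to $X\setminus M$ and to $M\setminus X$. With (6.6) and (6.20), it gives for good neurons

$$qt_i-|M\setminus X|-o(q)\le h_i-b\le qt_i+|X\setminus M|+o(q).$$

Every good neuron in $M$ therefore has a larger input than every good neuron outside $M$. By (6.2), $|TX\triangle M|\le2u+0.6q\le0.7q$. So $\mathcal A_J$ is a trap.

Under (6.22), good neurons have $h_i-b=(1-p)qt_i+o(q)$, and the same argument gives $TX\in\mathcal A_J$.

**Part (i) for $\gamma>0$.** Let $q'$ be either $q$ or $(1-p)q$. Put

$$\gamma'=\gamma(q/q')^2<1,\qquad x^*=1-\sqrt{\gamma'},\qquad y_i=t_i+V_i^J/q'.$$

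By (6.4) and (6.19), for fixed $x>0$ and $0\le s\le\ell$,

$$\Pr\{\pm V_i^J\ge xq'\}=a^{x^2/(\ell\gamma')+o(1)},\qquad n\Pr\{t_i=\ell-s\}\asymp ka^{-s/\ell}.\tag{6.23}$$

Let $0<x<x^*$. The expected number of neurons in $M$ with $y_i<\ell-x$ is $ka^{\alpha(x)+o(1)}$, and that of neurons outside $M$ with $y_i\ge\ell-x$ is $ka^{\beta(x)+o(1)}$, where

$$\alpha(x)=\frac{x^2}{\ell\gamma'}>0,\qquad\beta(x)=\frac1\ell\Big(\frac{(1-x)^2}{\gamma'}-1\Big)>0.$$

In the second count the class $s=1$ dominates, because $(s-x)^2\ge s(1-x)^2$.

We have $\alpha(0)=\beta(x^*)=0$. Choose $0<\delta<x^*/6$ so small that $\alpha<\min(\beta,\frac12)$ at $3\delta$, and $\beta<\min(\alpha,\frac12)$ at $x^*-3\delta$. Both $u$ and $\big||M|-k\big|$ are $O(ka^{1/2})$. Hence

$$\#\{i:y_i\ge\ell-3\delta\}<k-u,\qquad\#\{i:y_i\ge\ell-x^*+3\delta\}>k+u.\tag{6.24}$$

Call a state *$q'$-balanced* if $|r_\mu-q'\mathbf 1_{\mu\in J}|\le\delta q'/(2B)$ for all $\mu$. For such a state, (6.6) gives $|h_i-b-q'y_i|\le\delta q'$ on good neurons. By (6.24), every good neuron of $TX\triangle M$ lies in

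$$\{i\in M:y_i<\ell-\delta\}\cup\{i\notin M:y_i\ge\ell-x^*+\delta\}.\tag{6.25}$$

This set has $o(k)$ members. It also has $o(q)$ members in each pattern, by Lemma 2 and the following bounds on expectations.

- For $\mu\in J$, the first part contributes at most $(1+o(1))q\Pr\{V_i^J<-\delta q'\}=o(q)$. By symmetry within $J$, the second part contributes at most $(\ell/j)\,o(k)=o(q)$.
- For $\mu\notin J$, conditioning on $s_i^\mu=1$ shifts $V_i^J$ by at most $ka=o(q)$. The expectation is therefore $a\cdot o(k)=o(q)$.

Consequently $|TX\triangle M|=o(k)$ and $r_\mu(TX)=q\mathbf 1_{\mu\in J}+o(q)$.

Let $\mathcal A_J$ consist of the images under $T$ of all $q$-balanced and all $(1-p)q$-balanced states. By (6.22) it is nonempty and receives the noisy version. Every state within distance $R=o(q)$ of it is $q$-balanced, so it is a trap.

In both constructions all overlaps are $O(q)=o(k)$. Moreover, $J$ can be recovered from any state of $\mathcal A_J$ as the set of the $j$ patterns with the largest overlaps. So the traps are disjoint.

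**Part (ii).** Take $q'=(1-p)q$, so that now $\gamma'>1$. Under (6.22), good neurons have $h_i=b+q'y_i+o(q)$. Choose $x>0$ with $(1+2x)^2<\gamma'$.

By (6.23), many more than $k$ neurons have $t_i=\ell-1$ and $y_i\ge\ell+2x$. The good members of $TX$ therefore have $y_i\ge\ell+x$. A neuron of $M$ with this property has $t_i>\ell$ or $V_i^J\ge xq'$, and only $o(k)$ neurons of $M$ satisfy either condition. This proves Theorem 3.

**Theorem 4.** Under the covariance rule the input is

$$\sum_\mu(s_i^\mu-a)(r_\mu-ka)-\mathbf 1_{i\in X}\sum_\mu(s_i^\mu-a)^2=f_i-V_i+b'+O(\omega),$$

where $b'$ does not depend on $i$. Thus (6.6), with $I=\emptyset$, holds for the new inputs with the term $V_i$ deleted. The bound on $m$ makes $\omega/q_2$ at most a negative power of $n$. Equations (6.20)–(6.22) and the argument for $\gamma=0$ now apply unchanged. ∎

## APPENDIX A. DECOMPOSITION OF THE INPUTS

We prove Lemma 1. Since $\omega\ge ka\ge\sqrt k$, we have $k/u\le un^{-2\kappa}$.

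**Large overlaps.** For a fixed state and an integer $v\ge u$,

$$\Pr\{r_\mu\ge v\}\le(3ka/v)^v\le n^{-\kappa v/2}.$$

Put $d=\lceil8k/(\kappa v)\rceil$. The probability that some state has $d$ such overlaps is at most $n^{k+d-\kappa vd/2}\le n^{-k}$. Summing over $v\le k$ proves (a).

**Multiplicities.** Fix a set $K$ of at most $Bk/u$ patterns. A given neuron lies in more than $B$ of them with probability at most $(|K|a)^B\le n^{-2}$. The probability that at least $u/4$ neurons do so is at most $n^{-u/4}$. There are only $n^{O(k/u)}$ choices of $K$. Hence whp fewer than $u/4$ neurons violate the multiplicity bound, for every $K$.

**A bound for all sets.** For a set $Y$ of $y\ge1$ neurons put

$$z_\mu(Y)=r_\mu(Y)-ya,\qquad\psi_\mu(Y)=\frac{z_\mu(Y)^2}{ya+|z_\mu(Y)|}.$$

For fixed $Y$ these are independent over $\mu$, and Bernstein's inequality gives $\Pr\{\psi_\mu\ge t\}\le2\exp(-t/2)$. The expectation of $\exp\{\frac14(\psi_\mu-4\log n)_+\}$ is therefore at most $1+2n^{-2}$. Since $m\le n$,

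$$\Pr\Big\{\sum_\mu(\psi_\mu-4\log n)_+>8y\log n\Big\}\le2n^{-2y}.$$

By a union bound, whp every $Y$ satisfies

$$\sum_{\mu:\ \psi_\mu(Y)>8\log n}\psi_\mu(Y)\le16y\log n.\tag{A.1}$$

If $ya\ge16\log n$, then $|z_\mu|>ya$ implies $\psi_\mu>|z_\mu|/2>8\log n$, while $|z_\mu|\le ya$ implies $z_\mu^2\le2ya\psi_\mu$. In that case

$$\sum_{|z_\mu|>ya}|z_\mu(Y)|\le32y\log n,\qquad\sum_{|z_\mu|\le ya}z_\mu(Y)^2\le32ya(m+y)\log n.\tag{A.2}$$

Let $X$ be a state and $K=K(X)$. For $\mu\notin K$ we have $|z_\mu(X)|\le u$, and so $z_\mu(X)^2\le2u\psi_\mu(X)$. Separating the terms that occur in (A.1) from the others, and using $mka\le u^2\le uk$, we obtain

$$\sum_{\mu\notin K}z_\mu(X)^2\le16mka\log n+32uk\log n=O(uk\log n).\tag{A.3}$$

**The remainder.** We have the identity

$$f_i=b+V_i+\sum_{\mu\in K}s_i^\mu z_\mu(X)+\xi_i,$$

where

$$b=mka^2+a\sum_{\mu\notin K}z_\mu(X),\qquad\xi_i=\sum_{\mu\notin K}(s_i^\mu-a)z_\mu(X).$$

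Let $Y$ be any set of $y=\lceil u/4\rceil$ neurons. Then $ya\ge ka^2\gg\log n$. Split the sum over $\mu$ as in (A.2), and apply the Cauchy–Schwarz inequality and (A.3) to the second part. This gives

$$\Big|\sum_{i\in Y}\xi_i\Big|=\Big|\sum_{\mu\notin K}z_\mu(Y)z_\mu(X)\Big|\le32uy\log n+O(\log n)\sqrt{uy(kam+kay)}.$$

Both $kam$ and $kay$ are at most $u^2$, so the right side is at most $Cuy\log n$ for a constant $C$. Hence fewer than $y$ neurons have $\xi_i>Cu\log n$, and fewer than $y$ have $\xi_i<-Cu\log n$.

Altogether at most $u$ neurons have been excluded. For the others, replacing $z_\mu(X)$ by $r_\mu(X)$ on $K$, and $V_i$ by $V_i^I$ with $I\subset K$, causes an error $O(ka)$. Finally, $|h_i-f_i|\le D^*=O(u)$. This proves (b). ∎

## APPENDIX B. UNIFORM COUNTING

We prove Lemma 2. The vectors $(s_i^\mu)_\mu$ are independent over $i$, so each count $N(F)$ is binomial. Put $\lambda=un^{-\kappa}$. By Bernstein's inequality,

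$$|N(F)-n\Pr(F)|\le2\sqrt{\lambda n\Pr(F)}+2\lambda\le3n^{-\kappa/2}\big(n\Pr(F)+u\big)$$

except with probability $2\exp(-\lambda)$. Since $k/u\le un^{-2\kappa}$, we have $\log|\mathcal F|=o(\lambda)$. A union bound completes the proof. ∎

## APPENDIX C. DISTRIBUTION OF THE BIAS

The variable $Z$ is a centered $\mathrm{Bin}(m-|I|,a)$ variable divided by $\sqrt{ma}$. Its variance is $1-O(a+1/(ma))$, and its values lie on a lattice of spacing $ka/\sigma=(ma)^{-1/2}$.

Let $\phi$ be the standard normal density. Since $ma$ is at least a positive power of $n$, Stirling's formula gives

$$\Pr\{Z=t\}\sim(ka/\sigma)\,\phi(t)$$

uniformly over lattice points with $|t|\le\log n$. Summing this, and bounding the remaining tail by (6.3), proves (6.4).

For (6.5), suppose first that $-C\le t\le\frac12\log n$. Then $\Pr\{Z\in\mathcal I\}\sim\delta\phi(t)/12$, while $\Pr\{Z\ge t-\delta\}\sim\bar\Phi(t)=O(\phi(t))$. For $t>\frac12\log n$, (6.3) bounds the left side of (6.5) by $n^{-2}$. ∎
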